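# Asymptotically Tight Bounds on the Value of the Gatekeeper in Cooperative Checkpointing

Claude

*Autonomous unpublished manuscript*

## Abstract

*In cooperative checkpointing, a runtime gatekeeper grants or denies a program's checkpoint requests. This paper bounds what the gatekeeper can gain over the best static placement, a set of requests chosen before the run with full knowledge of the failure distribution. We compare long-run rates of saved work for infinite loops with constant checkpoint overhead $C$, requests at least $I$ apart, and i.i.d. failure-free intervals of finite mean. If the requests are evenly spaced, the gain is at most 3. If the spacing may vary, by however little, the largest gain is $(2+o(1))C/I$ as $C/I\to\infty$. For every $C$ and $I$, we construct gains arbitrarily close to $2\lceil C/I\rceil+1$. The asymptotically matching upper bound holds even when the gatekeeper is replaced by the offline optimal. For loops with at most $n$ requests per pass and unrestricted $C/I$, the largest gain is $\Theta(\log n)$.*

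## 1. Introduction

Oliner, Rudolph, and Sahoo [9] proposed dividing checkpointing decisions between two parties. The programmer marks places where a checkpoint may be taken, and a *gatekeeper* decides at runtime which of these requests to grant. They proved that periodic checkpointing can be arbitrarily worse than this scheme, and they projected a factor of four for Blue Gene/L.

In those comparisons, the period is computed from the mean time between failures alone, while the other side knows more. The advantage could therefore come from better information or from making decisions at runtime. This paper separates the two. We give the failure distribution to the compiler, let it fix the best set of checkpoints in advance, and ask what remains for the gatekeeper.

When requests are evenly spaced, as in [9], little remains: no online gatekeeper beats the best period by more than a factor of 3. An arbitrarily small unevenness changes the answer. We construct loops on which a gatekeeper that only counts requests since the last failure beats every static placement by a factor approaching $2\lceil C/I\rceil+1$. Here $C$ is the checkpoint overhead and $I$ is the minimum spacing. Thus a gatekeeper can nearly triple the rate of progress even when a checkpoint takes a negligible fraction of the time between requests.

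We then prove that this construction is asymptotically optimal, including its leading constant. For every loop and every i.i.d. failure process of finite mean, some static placement is within a factor $(2+o(1))C/I$ of the offline optimal as $C/I\to\infty$. We also show that large gains require exponentially many requests per pass.

## 2. Background

The classical checkpointing periods of Young [12] and Daly [4] assume exponential failures. Toueg and Babaoğlu [11] studied the selection of checkpoints in a chain of tasks. Du et al. [7] found optimal periodic patterns for loops of unequal tasks under exponential failures.

For other distributions, the time since the last failure carries information. Benoit et al. [3] designed a dynamic strategy for that setting. Sodre [10] studied the long-run efficiency of a given irregular sequence of checkpoints. The closest competitive result is in [9]: on evenly spaced requests, granting every request is $(2+\lfloor C/I\rfloor)$-competitive. We know of no earlier tight bound on the ratio between the best dynamic and the best static strategy. In stochastic optimization, such a ratio is called an adaptivity gap [5].

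Several ideas below come from outside checkpointing. Alon and Yuster [1] proved that i.i.d. real random variables satisfy
$$P(|X-Y|\le b)<(2\lceil b/a\rceil-1)\,P(|X-Y|\le a)\qquad (b>a>0),$$
and that the constant is sharp. Lemma 6 adapts their maximum-degree argument, and our construction repeats the pattern of their extremal example at many scales. Comparing a random process with an energy to within a factor of two has a precedent in Benjamini, Pemantle, and Peres [2]. The Cantor-type construction and the window constraints in Lemma 8 follow the classical comparison of capacity with Hausdorff content through Frostman's lemma [8].

The proofs use linear programming duality, total unimodularity of interval matrices, and Hoeffding's inequality [6] without proof.

## 3. Static and Cooperative Checkpointing

This section describes the model, which is that of [9] except that requests need not be evenly spaced.

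### 3.1. Terms and Definitions

A program is a sequence of *tasks*. Task $z$ runs from *site* $z$ to site $z+1$, has length $g_z\ge I>0$, and closes with a checkpoint request. The program is a *loop*: $g_{z+n}=g_z$ for all $z\in\mathbb Z$. Execution starts at site 0. Each successive group of $n$ tasks is a *pass*, of total length $L$. The loop is *even* if every task has length $I$.

A granted request takes time $C>0$. A failure returns the program to its last completed checkpoint. A checkpoint that ends exactly at the failure counts as completed. The lengths of the failure-free intervals (*FF intervals*) are independent copies of a random variable $F$ with finite mean. As in [9], these lengths exclude downtime and recovery. We assume $P(F\ge g_z+C)>0$ for every $z$, since otherwise no algorithm makes sustained progress.

A *window* $J=[y,z]$ consists of tasks $y,\dots,z$. Define
$$\tau(J)=\sum_{i\in J}(g_i+C),\qquad \tau^*(J)=C+\sum_{i\in J}g_i .$$
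These are the times needed to save $J$ by granting all of its requests and by granting only the last. Throughout,
$$q=\lceil C/I\rceil+1,\qquad c=2q-1=2\lceil C/I\rceil+1 .$$

**Definition 1** *Let $V_N$ be the work saved by algorithm $A$ in the first $N$ FF intervals. The* speed *of $A$ is $v(A)=\limsup_N E[V_N]/N$. Its number of* failures per pass *is $\Lambda(A)=L/v(A)$.*

### 3.2. The Gain of the Gatekeeper

An *online* algorithm chooses, at each restart, which requests to grant until the next failure. It may use the program, the distribution of $F$, the history, and random bits. It does not know the length of the coming interval.

A *static placement* is a set $X$ of sites, and it grants exactly the requests at those sites. The set may depend on the program and the distribution, and it may differ from pass to pass. The placement $A_{all}$ grants every request.

The offline optimal $OPT$ knows the length of each interval and grants only the last request that it can complete. By induction on intervals, it is never behind any other algorithm.

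**Definition 2** *Let $v_{stat}$ and $v_{on}$ be the suprema of the speeds of static placements and of online algorithms, and let $\Lambda_{stat}=L/v_{stat}$. The* gain *for a given loop and distribution is $v_{on}/v_{stat}$.*

## 4. Algorithmic Analysis

We first treat even loops. We then express speed as a linear program and use it for both the lower and the upper bounds.

### 4.1. Evenly Spaced Requests

On an even loop, granting every $d$-th request is a static placement. In an interval of length $t$, it saves $P_d(t)=dI\lfloor t/(dI+C)\rfloor$.

**Theorem 1** *On an even loop, any set of requests chosen at a restart saves at most $3\sup_d E[P_d(F)]$ expected work before the next failure. In particular, the gain is at most 3.*

**Proof** Suppose the first granted request is the $a$-th. In an interval of length $t$, that checkpoint saves at most $P_a(t)$. The later checkpoints together add at most $(t-2C-I)_+$.

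Let $d=\lceil C/I\rceil$, so that $C\le dI<C+I$. Then
$$P_d(t)\ge \frac{dI}{dI+C}(t-dI-C)_+\ge \tfrac12(t-2C-I)_+ .$$
The saved work is therefore at most $P_a(t)+2P_d(t)$. Take expectations. □

**Remark** This does not contradict Theorem 6 of [9], where the period is computed from the mean. It shows that, against online gatekeepers, choosing the period well recovers all but a constant factor.

### 4.2. Packing and Covering

**Lemma 1 (Packing Lemma)** *Give the tasks nonnegative weights so that every pass weighs at least $w>0$. Suppose that, whatever the history, $A$ saves expected weight at most $\beta$ in an FF interval. Then $\Lambda(A)\ge w/\beta$.*

**Proof** The expected weight saved in $N$ intervals is at most $N\beta$. Hence $E[V_N]\le L(N\beta/w+1)$. □

Call an algorithm *monotone* if an interval of length $t$ takes it from restart site $y$ to a restart site $f_t(y)$, where $f_t$ is nondecreasing and $f_t(y+n)=f_t(y)+n$. Its *kernel* is
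$$K_A(y,z)=P\big(y\le z<f_F(y)\big),$$
the probability that an interval begun at site $y$ saves task $z$.

Below, $m,\mu,\nu$ denote nonnegative functions on $\mathbb Z$ of period $n$. Write
$$K_A\nu(y)=\sum_{z\in\mathbb Z}K_A(y,z)\nu(z),\qquad mK_A(z)=\sum_{y\in\mathbb Z}m(y)K_A(y,z).$$
These sums converge because $K_A(y,z)\le P(F\ge (z-y)I)$ and $F$ has finite mean. The total $|\nu|$ and the inner product $\langle\mu,\nu\rangle$ are sums over one pass. The weight of a window $J$ is $\nu(J)$.

**Lemma 2 (Covering Lemma)** *If $A$ is monotone and $K_A(z,z)>0$ for all $z$, then*
$$\Lambda(A)=\min\{|m|: mK_A\ge1\}=\max\{|\nu|:K_A\nu\le1\}.$$

**Proof** The two linear programs are dual, and Lemma 1 shows that $\Lambda(A)$ is at least their value. It remains to show that $mK_A\ge1$ implies $\Lambda(A)\le|m|$.

Fix $b=Nn$, and let $h(y)$ be the expected number of intervals needed to reach or pass site $b$ from site $y$. It is finite, and by monotonicity it is nonincreasing. Put $\phi(z)=h(z)-h(z+1)\ge0$. For $y<b$,
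$$\sum_zK_A(y,z)\phi(z)=h(y)-E[h(f_F(y))]=1 .$$
In particular, $\phi(z)\le1/K_A(z,z)$, a bound independent of $N$. Now
$$h(0)=\sum_{0\le z<b}\phi(z)\le\sum_y m(y)\sum_{0\le z<b}K_A(y,z)\phi(z).$$
The terms with $0\le y<b$ contribute $N|m|$. Those with $y<0$ contribute at most a constant times $\sum_{0\le z<b}\sum_{s>z}P(F\ge sI)$, which is $o(N)$.

From any site at or beyond $jb$, the time to reach $(j+1)b$ is stochastically at most the time from 0 to $b$. The strong law and Fatou's lemma give $v(A)\ge NL/h(0)$. Let $N\to\infty$. □

### 4.3. Lower Bounds

The construction makes two uses of the same stretch of code conflict. Frequent short intervals can cross the stretch one task at a time, provided that every request is granted. Rare long intervals can jump over it, provided that enough requests are denied. A gatekeeper can serve both kinds of interval, while a static placement must choose.

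**The loop.** Scale time so that $I=1$, and fix $0<\eta\le1$. Tasks are *short* (length 1) or *long* (length $1+\eta$). Fix positive integers $k$, $M\ge2$, and $a_1,\dots,a_k$.

A *$j$-spacer* is a run of $a_j$ short tasks. A *0-block* is one long task. A *$j$-block* consists of $M$ copies of the $(j-1)$-block, its *children*, separated by $M-1$ $j$-spacers. Let $n_j$ be the number of tasks in a $j$-block.

We will choose integers $1<d_1<\dots<d_k$ and times $t_1<\dots<t_k$ such that
$$t_j\ge(1+\eta)d_j+(j+1)C,\qquad t_j<d_{j+1}\ \ (j<k),\qquad b_j:=\frac{a_j(1+C)-t_j}{C}>0. \tag{1}$$
One pass is a $k$-block followed by a *final spacer* of $\lfloor t_k\rfloor+1$ short tasks.

Each of the $M^k$ long tasks in a pass has *digits* $e_1,\dots,e_k\in\{0,\dots,M-1\}$. Digit $e_j$ is the position of its $(j-1)$-block within its $j$-block. For a uniformly random long task, the digits are independent and uniform.

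**The failures.** For a small $\varepsilon>0$, let $F=t_j$ with probability $\varepsilon M^{1-j}$, for $1\le j\le k$. Otherwise, let $F=1+C$.

**The gatekeeper.** After each restart, algorithm $G$ grants the requests numbered $1,d_1,\dots,d_k$ and denies all others.

For a long task $z$, define
$$\sigma(z)=\sum_{j=1}^kM^{1-j}\,\#\{\text{long tasks }y: z-d_j<y\le z\}.$$

**Lemma 3** *If $\sigma(z)\ge S>0$ for all but a fraction $\delta$ of the long tasks, then*
$$\Lambda(G)\le n+\frac{M^k}{\varepsilon}\Big(\frac1S+\delta\Big).$$

**Proof** By (1), an interval of length $t_j$ advances $G$ by exactly $d_j$ tasks. An interval of length $1+C$ advances it by one task if that task is short, and by none otherwise. Thus $G$ is monotone.

Apply Lemma 2 with mass 1 on each short task, mass $1/(\varepsilon S)$ on each long task, and an additional $1/\varepsilon$ on each exceptional long task. Short tasks are covered because $K_G(z,z)=1$. Exceptional long tasks are covered because $K_G(z,z)\ge\varepsilon$. Every other long task receives coverage at least $\sigma(z)/S\ge1$. □

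To bound all static placements at once, define
$$U=\max_{1\le j\le k}\ \sum_{\ell=1}^jM^{1+j-\ell}\min\{1,t_\ell/b_j\}.$$

**Lemma 4** *Let $H$ be a nonempty set of long tasks of the $k$-block, each satisfying $\sum_j(1-e_j/M)\le R$. Every static placement $X$ has*
$$\Lambda(X)\ge\frac{|H|}{\varepsilon(R+U+1)}.$$

**Proof** Call a $j$-spacer *open* if $a_j+Cx\le t_j$, where $x$ is the number of its tasks whose closing requests $X$ grants. All other spacers, including the final ones, are *closed*. An open $j$-spacer has at least $b_j$ tasks whose requests are denied. An interval of length $t_\ell$ cannot cross a closed $j$-spacer with $j\ge\ell$, nor a final spacer.

For $j\ge1$, call a $j$-block *open* if one of its $M-1$ $j$-spacers is open. In each maximal open block, choose one such spacer.

In every pass, give each task of $H$ one unit of weight. If the task lies in no open block, the unit stays on it. Otherwise, spread the unit evenly over the tasks with denied requests in the chosen spacer of its maximal open block. Every pass then weighs $|H|$, and closed spacers have no weight.

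An interval of length $1+C$ saves no weight, because it can save only one short task with a granted request. To bound the other intervals, fix a restart site and let $y$ be the first weighted task at or after it. Let $B$ be the maximal open block containing $y$, or the 0-block $y$ if there is none. Say $B$ is a $j$-block. It contains a task of $H$, whose digits we denote by $e_1,\dots,e_k$. No block properly containing $B$ is open.

Consider an interval of length $t_\ell$.

- If $\ell\le j$, the interval cannot cross the spacer following $B$. It saves at most $t_\ell$ tasks. Each task of $B$ weighs at most $M^j/b_j$, and $B$ weighs at most $M^j$. These values of $\ell$ together contribute at most $\varepsilon U$ to the expected saved weight.
- If $\ell=j+1$, the interval again cannot cross the spacer following $B$. It contributes at most $\varepsilon M^{-j}M^j=\varepsilon$.
- If $\ell\ge j+2$, let $B'$ be the $(\ell-1)$-block containing $B$. The interval cannot cross the spacer following $B'$, and the spacers between the children of $B'$ have no weight. The saved weight lies in the last $M-e_{\ell-1}$ children, each of weight at most $M^{\ell-2}$. The contribution is at most $\varepsilon(1-e_{\ell-1}/M)$.

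The total is at most $\varepsilon(U+1+R)$. Apply Lemma 1. □

The loop does not depend on $\varepsilon$. Letting $\varepsilon\to0$ in Lemmas 3 and 4 therefore gives
$$\liminf_{\varepsilon\to0}\frac{v(G)}{v_{stat}}\ \ge\ \frac{|H|M^{-k}}{(R+U+1)(1/S+\delta)}. \tag{2}$$

**Theorem 2** *For all $C,I,\eta>0$ and every $\rho<2\lceil C/I\rceil+1$, there are a loop with task lengths in $[I,(1+\eta)I]$ and a finitely supported failure distribution for which the gain exceeds $\rho$.*

**Proof** With $I=1$, we have $q-1<1+C$. Decrease $\eta$, if necessary, so that $\eta\le1$ and $(1+\eta)(q-1)<1+C$. Fix $M\ge q$, and set
$$d_j=(q-1)a_j+qn_{j-1},\qquad t_j=(1+\eta)d_j+(j+1)C .$$
Once $a_1,\dots,a_{j-1}$ are fixed, both $d_j$ and $b_j$ tend to infinity with $a_j$. Choose each $a_j$ so large that $d_j>t_{j-1}$ (for $j>1$) and $b_j>M^j\sum_{\ell<j}t_\ell$. Then (1) holds and $U\le M+1$.

Any $q$ consecutive children of a $j$-block span exactly $d_j$ tasks. So the $j$-th count in $\sigma(z)$ includes the long tasks of $\min\{e_j,q-1\}$ whole children preceding that of $z$. For $j\ge2$, it also includes $e_{j-1}M^{j-2}$ long tasks in the child containing $z$. Hence
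$$\sigma(z)\ge\sum_{j=2}^{k-1}\psi(e_j),\qquad\text{where }\psi(e)=\min\{e,q-1\}+e/M .$$

Let $\bar\psi$ be the mean of $\psi$ on a uniform digit. Take
$$S=(k-2)\bar\psi-k^{2/3},\qquad R=k\,\frac{M+1}{2M}+k^{2/3},$$
and let $H$ contain every long task that meets the condition of Lemma 4. For fixed $M$, Hoeffding's inequality bounds both $\delta$ and $1-|H|M^{-k}$ by $\exp(-\Omega(k^{1/3}))$.

As $k\to\infty$, the right side of (2) tends to $2M\bar\psi/(M+1)$. As $M\to\infty$, we have $\bar\psi\to q-\frac12$, so this quantity tends to $2q-1$. □

A second choice of parameters keeps the loop only exponentially long in the gain.

**Theorem 3** *For every $\eta>0$ and all large $n$, there are an overhead $C=O(I\log^2n)$, a loop with at most $n$ tasks per pass and task lengths in $[I,(1+\eta)I]$, and a finitely supported distribution for which the gain is $\Omega(\log n)$.*

**Proof** Assume $I=1$ and $\eta\le1$. Take
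$$M=2,\quad k=2^u,\quad C=12k^2,\quad a_j=4^{j+1},\quad d_j=2k^2a_j,\quad t_j=3d_j .$$
Then $(j+1)C\le d_j$, $d_{j+1}=4d_j$, and $b_j\ge a_j-t_j/C=a_j/2$. So (1) holds. Since $t_\ell/b_j\le12k^24^{\ell-j}$,
$$U\le\sum_{s=0}^u2^{s+1}+\sum_{s>u}24k^22^{-s}\le28k .$$
Let $H$ contain all long tasks, with $R=k$.

By induction, $n_j\le2a_j$. Thus, for $j\le k-u$, a $(j+u)$-block has at most $d_j$ tasks. If $e_{j+u}=1$, the $j$-th count in $\sigma(z)$ is at least $2^{j+u-1}$. It follows that $\sigma(z)\ge k\sum_{i>u}e_i$. By Hoeffding's inequality, we may take $S=k^2/4$ and $\delta=e^{-\Omega(k)}$.

The right side of (2) is at least $(1-o(1))k/120$, and a pass has $2^{O(k)}$ tasks. Choose the largest $k=2^u$ for which a pass has at most $n$ tasks. □

### 4.4. Upper Bounds

We return to arbitrary loops and distributions. Both $A_{all}$ and $OPT$ are monotone. For $J=[y,z]$, their kernels are
$$K(y,z)=P(F\ge\tau(J)),\qquad K^*(y,z)=K^*(J)=P(F\ge\tau^*(J)).$$

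**Lemma 5 (Splitting Lemma)** *Every window $J$ can be split into at most $q$ windows $J_i$ with $\tau(J_i)\le\tau^*(J)$.*

**Proof** Let $I'=C/(q-1)\le I$. Suppose $J$ has $N$ tasks of total length $NI'+x$. Split it into at most $q$ windows of at most $\lceil N/q\rceil$ tasks. Every task has length at least $I'$, so
$$\tau(J_i)\le x+\lceil N/q\rceil qI'\le x+(N+q-1)I'=\tau^*(J).\qquad\square$$

**Lemma 6** *For every $\nu$, we have $\langle\nu,K^*\nu\rangle\le c\,\langle\nu,K\nu\rangle$.*

**Proof** Fix $t$. Call two tasks, possibly equal, *neighbors* if the window they span has $\tau\le t$. Let $D(y)$ be the total $\nu$-weight of the neighbors of $y$. Define $D^*(y)$ in the same way using $\tau^*$.

We claim that $\langle\nu,cD-D^*\rangle\ge0$. This is a quadratic form in $\nu$, and $\nu\mapsto cD-D^*$ is a symmetric linear map. Take a minimizer on the simplex $|\nu|=1$. By the Lagrange condition, $cD(y)-D^*(y)$ equals the minimum value at every $y$ in the support.

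Choose $y$ in the support with the largest $D(y)$. If $g_y+C>t$, then $D(y)=D^*(y)=0$. Otherwise, apply Lemma 5 to the longest window starting at $y$ with $\tau^*\le t$. The piece containing $y$ consists of neighbors of $y$. Any other piece of positive weight contains a support point that neighbors the whole piece, so the piece weighs at most $D(y)$. The same holds to the left of $y$. Hence $D^*(y)\le(1+2(q-1))D(y)=cD(y)$, which proves the claim.

Now average over $t=F$. This gives
$$2\langle\nu,K^*\nu\rangle-Z\le c\,\big(2\langle\nu,K\nu\rangle-Z\big),$$
where $Z=\sum_{0\le y<n}K(y,y)\nu(y)^2\ge0$ is the diagonal term common to both kernels. Since $c\ge1$, the lemma follows. □

**Lemma 7** *For every $\nu$ and $s>0$, the tasks $y$ of one pass with $K^*\nu(y)\le s$ have total $\nu$-weight at most $s\Lambda(OPT)$.*

**Proof** Let $\nu'$ be the periodic restriction of $\nu$ to those tasks, and assume it is nonzero. For any $y$, let $y'$ be the first point of its support at or after $y$. Then $K^*\nu'(y)\le K^*\nu'(y')\le s$. Apply Lemma 1. □

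**Theorem 4** *For every loop and distribution, $v(OPT)\le(4\lceil C/I\rceil+2)\,v(A_{all})$.*

**Proof** By Lemma 2, choose $\nu$ with $K\nu\le1$ and $|\nu|=\Lambda(A_{all})$. By Lemmas 6 and 7,
$$c|\nu|\ge\langle\nu,K^*\nu\rangle\ge\int_0^\infty\big(|\nu|-s\Lambda(OPT)\big)_+\,ds=\frac{|\nu|^2}{2\Lambda(OPT)} .$$
So $\Lambda(A_{all})\le2c\,\Lambda(OPT)$. □

This bound is twice that of Theorem 2. The factor of two arises because $K^*\nu$ may vary widely from task to task. To remove it, we first use the freedom to deny requests to obtain weights that are not concentrated on any window. We then show that, for such weights, $K^*$ acts almost symmetrically.

**Lemma 8 (Selection Lemma)** *For every $0<\gamma<1$, there is a $\nu$ with*
$$|\nu|\ge(1-\gamma)\Lambda_{stat},\qquad K\nu\le1,\qquad \nu(J)K^*(J)\le1/\gamma\ \text{ for every window }J.$$

**Proof** The set $\{\nu:K\nu\le1\}$ is compact. It therefore suffices to impose the last condition on windows of at most $b$ tasks, for each fixed $b$.

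Let $\lambda$ be the maximum of $|\nu|$ subject to $K\nu\le1$ and these window constraints. By duality, there are $m$ and periodic coefficients $w_J\ge0$, on windows of at most $b$ tasks with $K^*(J)>0$, such that
$$mK(z)+\sum_{J\ni z}w_J\ge1\ \text{ for all }z,\qquad |m|+\frac1\gamma\sum_J\frac{w_J}{K^*(J)}=\lambda .$$
The last sum is over windows that start in one pass.

Call $z$ *heavy* if $\sum_{J\ni z}w_J\ge\gamma$. Then $w/\gamma$ is a fractional cover of the heavy tasks. Give each window the price $1/K^*(J)$, which cannot increase when the window shrinks. By total unimodularity, the heavy tasks of the first $N$ passes have an integral cover of price at most $(N+O(1))(\lambda-|m|)$. Shrink its windows until they are disjoint and lie within those passes, and repeat them every $N$ passes.

Let $X$ deny exactly the requests interior to these windows. This placement is $A_{all}$ on a coarser loop, in which each chosen window is one task and one pass spans $N$ original passes.

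We apply Lemma 2 to the coarser loop. Put mass $1/K^*(J)$ on each chosen window $J$, which covers it. For each original site $y$, also put mass $m(y)/(1-\gamma)$ on the first site of $X$ at or after $y$.

A task $z$ outside the chosen windows is not heavy, so $mK(z)\ge1-\gamma$. Site $z$ belongs to $X$, so mass from $y\le z$ has not moved past it. The time needed to save $z$ from that mass has not increased. Hence $z$ is covered too, and
$$N\Lambda(X)\le\frac{N|m|}{1-\gamma}+(N+O(1))(\lambda-|m|).$$
Letting $N\to\infty$ gives $\Lambda_{stat}\le\lambda/(1-\gamma)$. □

**Lemma 9 (Symmetry Lemma)** *If $\mu(J)K^*(J)\le\theta$ for every window $J$, then*
$$\sum_{0\le y<n}\mu(y)\big(K^*\mu(y)-\mu K^*(y)\big)^2\le2\theta\,\langle\mu,K^*\mu\rangle .$$

**Proof** Let $\mu_t^+(y)$ be the weight of the tasks $z>y$ with $\tau^*([y,z])\le t$. Define $\mu_t^-(y)$ in the same way on the left, and let $\Delta_t=\mu_t^+-\mu_t^-$. Then $K^*\mu-\mu K^*=E[\Delta_F]$.

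Shrinking a window cannot increase $\tau^*$. So, for $y<z$,
$$\mu_t^+(y)\le\mu_t^+(z)+\mu([y,z]),\qquad \mu_t^-(z)\le\mu_t^-(y)+\mu([y,z]).$$
Thus $\Delta_t(y)-\Delta_t(z)\le2\mu([y,z])$.

In the sums below, $y$ ranges over one pass. Expanding $\Delta_s$ and using periodicity,
$$\sum_y\mu(y)\Delta_s(y)\Delta_t(y)=\sum_{\substack{y<z\\ \tau^*([y,z])\le s}}\mu(y)\mu(z)\big(\Delta_t(y)-\Delta_t(z)\big)\le2\sum_{\substack{y<z\\ \tau^*([y,z])\le s}}\mu(y)\mu(z)\mu([y,z]).$$
The left side is symmetric in $s$ and $t$, so the bound also holds with $\min\{s,t\}$ in place of $s$.

Let $s$ and $t$ be independent copies of $F$, and take expectations. The left side becomes the sum in the lemma. The bound becomes
$$2\sum_{y<z}\mu(y)\mu(z)\,\mu([y,z])\,K^*(y,z)^2\le2\theta\,\langle\mu,K^*\mu\rangle .\qquad\square$$

**Theorem 5** *Let $\gamma=c^{-1/5}$. For every loop and distribution,*
$$\frac{v(OPT)}{v_{stat}}\le\frac{c\,(1+\gamma)^2}{(1-\gamma)(1-\gamma/2)}=c+O(c^{4/5}).$$

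**Proof** Take $\nu$ from Lemma 8. By Lemma 6, $\langle\nu,K^*\nu\rangle\le c|\nu|$. Among all $\mu$ that vanish outside the support of $\nu$, choose one maximizing
$$\Psi(\mu)=2|\mu|-\langle\mu,K^*\mu\rangle-\gamma c\sum_y\frac{\mu(y)^2}{\nu(y)} .$$
The sum is over the support of $\nu$ in one pass. Because of this term, the maximum is attained. Wherever $\mu(y)>0$, the partial derivative vanishes:
$$K^*\mu(y)+\mu K^*(y)+2\gamma c\,\frac{\mu(y)}{\nu(y)}=2. \tag{3}$$

Multiply (3) by $\mu(y)/2$ and sum. This gives $\langle\mu,K^*\mu\rangle\le|\mu|$ and $\Psi(\mu)=|\mu|$. By maximality,
$$|\mu|\ge\Psi\Big(\frac{\nu}{c(1+\gamma)}\Big)\ge\frac{|\nu|}{c(1+\gamma)}\ge\frac{(1-\gamma)\Lambda_{stat}}{c(1+\gamma)}. \tag{4}$$

Equation (3) also gives $\mu\le\nu/(\gamma c)$. So Lemma 9 applies with $\theta=1/(\gamma^2c)=\gamma^3$.

If $\mu(y)>0$ and $K^*\mu(y)>1+\gamma$, then (3) forces $K^*\mu(y)-\mu K^*(y)>2\gamma$. By Lemma 9, such tasks have total $\mu$-weight at most $2\gamma^3|\mu|/(4\gamma^2)=\gamma|\mu|/2$ in a pass. Lemma 7 now yields
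$$(1-\gamma/2)|\mu|\le(1+\gamma)\Lambda(OPT).$$
Combining this with (4) proves the theorem. □

The Selection Lemma also bounds the gain in terms of the number of tasks alone.

**Theorem 6** *For every loop with $n$ tasks per pass, every overhead, and every distribution, the gain is at most $8\ln(2n)+14$.*

**Proof** Write $\Lambda=\Lambda_{stat}$. Apply Lemma 8 with $\gamma=1/2$, and scale $\nu$ down so that $|\nu|=\Lambda/2$. Set every weight smaller than $\Lambda/(4n)$ to zero. Each pass still weighs at least $\Lambda/4$.

Fix a restart site and a choice of requests to grant. Let $Y$ be the weight and $V$ the work saved in the next interval. For $w>0$, let $J$ be the shortest window from the restart site with weight at least $w$. Then $P(Y\ge w)\le K^*(J)\le2/w$. Since $Y$ is either zero or at least $\Lambda/(4n)$, integration gives
$$E\big[\min\{Y,\Lambda/2\}\big]\le2+2\ln(2n).$$
Any $n$ consecutive tasks weigh at most $\Lambda/2$, so
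$$Y\le\min\{Y,\Lambda/2\}+(\Lambda/2)\lfloor V/L\rfloor .$$

Round the work offset of each granted request, measured from the restart, down to a multiple of $L$. Discard zeros and duplicates. The result is a schedule for the even loop with spacing $L$, and it saves at least $L\lfloor V/L\rfloor$. Periodic placements for that loop are static placements for ours. Theorem 1 therefore gives $E\lfloor V/L\rfloor\le3/\Lambda$.

Hence $E[Y]\le2\ln(2n)+7/2$. By Lemma 1, every online algorithm $A$ has $\Lambda(A)\ge\Lambda/(8\ln(2n)+14)$. □

## 5. Conclusions and Contributions

The lower and upper bounds combine as follows. Both statements concern loops with constant overhead and i.i.d. FF intervals of finite mean.

**Corollary 1** *Over all distributions and all loops with tasks of length at least $I$, the supremum of the gain lies between $2\lceil C/I\rceil+1$ and $4\lceil C/I\rceil+2$. As $C/I\to\infty$, it equals $2C/I+O((C/I)^{4/5})$. The same holds if task lengths are confined to $[I,(1+\eta)I]$ for any $\eta>0$, and if the online gatekeeper is replaced by $OPT$.*

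**Corollary 2** *Over all overheads, all distributions, and all loops with at most $n$ tasks per pass, the supremum of the gain is $\Theta(\log n)$.*

The exact supremum for a fixed ratio $C/I$ remains open. For $C\le I$, it lies between 3 and 6. The lower-bound distributions are tuned to the task lengths, so they establish worst cases and do not predict the gain on a particular machine.

In this model, the contributions are:

- A bound of 3 on the advantage of any online gatekeeper over the best period when requests are evenly spaced.
- Nearly even loops on which a gatekeeper that only counts requests beats every static placement by a factor approaching $2\lceil C/I\rceil+1$.
- An upper bound with the same leading term as $C/I\to\infty$, valid even against perfect failure prediction.
- Matching logarithmic bounds in the number of requests per pass.
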